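# How Accurately Can Hacks Be Attributed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive hazard model assigns to each feature of a website the probability that the site is hacked through that feature. We determine how accurately this probability can be estimated when causes are never observed and each of order $n$ sites is inspected once. For bounded hazards, the minimax error over fixed or independently drawn inspection times is of order $n^{-2/5}$. Coordinating the random inspection times across sites brings it within logarithmic factors of $n^{-1/2}$. Over all sequential schedules the exact order is $\sqrt{\log n/n}$. We also find the independent and sequential rates for every bound $V$ on the total variation of the hazards. Root-$n$ attribution is possible with independent schedules if and only if $V=O(n^{1/6})$, and with arbitrary schedules if and only if $V=O(n^{1/3})$.

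## 1 Introduction

A compromised website rarely shows which weakness let the attacker in. Liu, Smola, Soska, Wang, Zheng and Zhou [14] approach this problem with the additive hazard $\sum_j x_jw_j(t)$, where $x_j$ indicates a feature of the site and $w_j(t)$ is the rate at which that feature is being exploited. They fit the $w_j$ to interval-censored data under a total variation penalty. Additivity gives blame a precise meaning: the features race, and the first to be exploited is the cause.

The accuracy of the resulting attribution is not studied in [14], and it does not follow from a good fit. The proof of their representer theorem shows that the likelihood sees only the integrals of the $w_j$ up to finitely many times. Blame also depends on the order in which attack campaigns occur between those times.

In this paper we find the minimax error of attribution under the heaviest form of interval censoring, one inspection per site. The answer depends on how inspections are scheduled.

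| Inspection times | Error for bounded hazards | Root-$n$ exactly when |
|---|---|---|
| fixed or independent | $n^{-2/5}$ | $V=O(n^{1/6})$ |
| jointly random, chosen in advance | $\sqrt{\log n/n}$, up to a factor $\log\log n$ | $V=O(n^{1/3})$ |
| sequential | $\sqrt{\log n/n}$ | $V=O(n^{1/3})$ |

The main result is the last line. Its lower bound shows that one inspection is informative about the order of campaigns at only a bounded number of time scales. Its upper bound uses a branching search that screens many time scales at once.

**Related work.** Additive hazards go back to Aalen [2] and have been used for attribution in advertising [18]. Data with one inspection per subject are called current status data. For such data, smooth linear functionals are root-$n$ estimable [10], and Jewell, van der Laan and Shiboski [12] optimize the monitoring distribution for functional estimation. Competing risks with an observed cause are treated in [9]. Xu and Tan [17] study the loss of ordering information for the Mann–Whitney functional with a fixed set of bins.

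Attribution behaves like a quadratic functional involving half a derivative. The exponent $2/5$ is therefore what the theory of Bickel and Ritov [4] suggests (see also [6]), and we prove it by classical methods [11]. That theory does not let the statistician choose the design. Under privacy or communication constraints, interaction is known to improve quadratic functional estimation [5], and shared randomness to improve testing [3]. The recent paper [19] obtains a sequential logarithmic lower bound for a different problem by hiding signs at geometrically spaced magnitudes. Our lower bound shares this mechanism, but all scales contribute to each of our observations and must be separated. We know of no earlier minimax result for attribution, or for a Stieltjes integral $\int F\,dG$ under sequentially chosen noisy evaluations.

Our estimator borrows from multilevel Monte Carlo [8], randomized truncation [15] and adaptive cluster sampling [16]. Its analysis uses a square function bound of Dorronsoro type [7] and a stopping rule on medians in the spirit of Lerner [13]. We prove the versions that we need.

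## 2 Background

### 2.1 Hazards and Blame

Fix a set $\mathcal X\subset\{0,1\}^d\setminus\{0\}$ of feature profiles that spans $\mathbb R^d$. A baseline hazard is a coordinate that always equals one. There are $n$ independent sites of each profile. A site of profile $x$ survives to time $t\in[0,1]$ with probability
$$S_x(t)=e^{-\langle x,W(t)\rangle},\qquad W_j(t)=\int_0^tw_j(u)\,du .$$
For $V\in[1,\infty]$, let $\mathcal W(V)$ consist of all measurable $w$ with $0\le w_j\le1$ and $\mathrm{TV}(w_j)\le V$ for every $j$. Roughly, $V$ is the number of full-strength campaigns allowed per feature.

Fix $x^*\in\mathcal X$ with $x_1^*=x_2^*=1$, so that feature 1 has a competitor. The probability that such a site is hacked through feature 1 is
$$\theta=\int_0^1S_{x^*}(t)\,w_1(t)\,dt .$$

**Example.** Suppose that only features 1 and 2 are exploited, one after the other, and that each accumulates hazard $\eta$. If feature 1 goes first then $\theta=1-e^{-\eta}$. Otherwise $\theta=e^{-\eta}(1-e^{-\eta})$. Inspections made before or after both campaigns cannot distinguish these cases.

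### 2.2 Inspection Schedules

Each site is inspected at most once, and we learn only whether it had been hacked by the inspection time. We consider three increasing classes of schedules.

- **Independent.** The inspection times are independent of each other and of the hack times. Their laws may differ, so every deterministic schedule is included.
- **Planned.** The inspection times have any joint law and are independent of the hack times.
- **Sequential.** The next site and inspection time may depend on all previous answers and on external randomness. The times need not increase, as when one consults a web archive.

For each class, define
$$R(n,V)=\inf_{\text{schedule},\,\hat\theta}\ \sup_{w\in\mathcal W(V)}\big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2}.$$
The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\mathcal X$.

## 3 The Accuracy of Attribution

### 3.1 Minimax rates

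**Theorem 1.** Uniformly in $n\ge1$ and $V\in[1,\infty]$,
$$R_{\rm ind}(n,V)\asymp n^{-1/2}+\min\{V^{3/7}n^{-4/7},\ n^{-2/5}\}.$$

**Theorem 2.** Let $L=1+\log_+\big(\min\{V,\sqrt n\}/n^{1/3}\big)$. Uniformly in $n\ge 1$ and $V\in[1,\infty]$,
$$R_{\rm seq}(n,V)\asymp\sqrt{L/n},\qquad c\sqrt{L/n}\le R_{\rm plan}(n,V)\le C\sqrt{L/n}\,\log(2L).$$

**Remark (Monotone model).** Monotone coefficients in $[0,1]$ have total variation at most one. Thus the monotone model of [14], with bounded coefficients, permits root-$n$ attribution from a fixed schedule.

**Remark (Two samples).** Both theorems also hold for the Mann–Whitney parameter $\mathbb P(\tau_1<\tau_2,\ \tau_1\le1)$, given a current status sample from each of two independent times with hazards $w_1,w_2$. For the upper bounds, build $F$ and $G$ below from $e^{-W_2}$ and $1-e^{-W_1}$. The lower bounds never use that $x^*\in\mathcal X$.

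We take $n$ large in the proofs. Bounded $n$ is covered by $R\le1$ and the parametric lower bound in Section 3.4.

### 3.2 Multiscale characterization

Extend $S_{x^*}$ and $W_1$ continuously by constants outside $[0,1]$. Let $F$ be $S_{x^*}$ times a fixed smooth cutoff equal to one on $[0,1]$. Let $G$ be $W_1$ times a second cutoff, equal to one on the support of the first. Then
$$\theta=\int_{\mathbb R}FG',\qquad \|f'\|_\infty\le C,\quad \mathrm{TV}(f')\le CV\quad\text{for }f\in\{F,G\}.$$

Put $M=300$ and $h_\ell=M^{-\ell}$. Write $\Delta_hf(t)=f(t+h)-2f(t)+f(t-h)$ and
$$\rho_h=\max(|\Delta_hF|,|\Delta_hG|),\qquad \rho_h^*(t)=\sup_{|u-t|\le h}\rho_h(u).$$
With $B_h(t)=h^{-1}(1-|t|/h)_+$, define
$$K_h=B_h-\tfrac1{12}\Delta_hB_h,\qquad \theta_h=\int F\,(K_h'*G).$$

**Lemma 3.** There is a fixed bounded function $\psi$, supported in $[-2M,2M]$, such that the following hold for $0<h\le1$.

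1. $D_h:=\theta_h-\theta_{Mh}=h^{-1}\iint\psi(z)\,\Delta_hF(t)\,\Delta_hG(t-hz)\,dz\,dt$.
2. $\|\rho_h\|_\infty\le Ch$, $\ \|\rho_h\|_2^2\le Ch^2\min(1,Vh)$, and $|\theta-\theta_h|\le C\min(h,Vh^2)$.
3. $\sum_{\ell\ge0}h_\ell^{-2}\|\rho^*_{h_\ell}\|_2^2\le C$.

The proof is in the appendix. Part 1 writes the contribution of each scale as an average of local quantities. We can estimate such an average by concentrating many inspections near a few random times, which an independent schedule cannot do.

### 3.3 Algorithms

**Measurements.** Take $s$ fresh sites of profile $x$, and let $Q(u)$ be the number that survive to time $u$. Inspecting them all at time $t$ reveals $Q(t)/s$, which is unbiased for $S_x(t)$. It also reveals $\sum_{i=Q(t)+1}^s1/i$, which is the Nelson–Aalen estimator at $t$. By its martingale representation [1],
$$\sum_{i=Q(t)+1}^s\frac1i+\int_0^t\mathbf 1\{Q(u)=0\}\langle x,w(u)\rangle\,du$$
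has mean $\langle x,W(t)\rangle$ and variance $\mathbb E\int_0^t\mathbf 1\{Q>0\}Q^{-1}\langle x,w\rangle\,du\le C/s$.

The correction term is unobservable, but it vanishes except with probability $e^{-cs}$. Our procedures use at most $Cn$ groups, each with $s\ge c\sqrt n$. Runs with and without the correction therefore agree except with probability $Cne^{-c\sqrt n}$. We clip the final estimate to $[0,1]$ and analyze the corrected version.

Since $\mathcal X$ spans $\mathbb R^d$, we may thus take independent unbiased *measurements* of $F(t)$ or $G(t)$, with variance at most $\sigma^2$, at a cost of $C\sigma^{-2}$ sites. By Chebyshev's inequality and a union bound, the median of $2j+1$ measurements satisfies
$$\mathbb P(|\text{error}|>y\sigma)\le(2/y)^{2j+2}.\tag{1}$$

**Coarse scales.** These need only a fixed grid.

**Lemma 4.** For $n^{-1/2}\le h\le1$, a deterministic schedule with $n/2$ sites of each profile estimates $\theta_h$ with mean squared error at most $C(n^{-1}+n^{-2}h^{-3})$.

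*Proof.* Cover the supports by $O(\sqrt n)$ cells of length $n^{-1/2}$. Measure $F$ and $G$ at one point per cell, with variance $Cn^{-1/2}$. This gives step functions $\hat F,\hat G$ whose means $\bar F,\bar G$ are uniformly within $Cn^{-1/2}$ of $F,G$. Use $\int\hat F\,(K_h'*\hat G)$.

Since $\|K_h\|_1\le C$ and $\|K_h'\|_1\le C/h$, the convolutions of $K'_h$ with $F,G,\bar F,\bar G$ are bounded by $C$. Hence the bias is $O(n^{-1/2})$, and the two terms linear in the noise have variance $O(1/n)$. By Cauchy–Schwarz on each pair of cells, the bilinear noise term has variance at most $Cn^{-2}\|K_h'\|_2^2\le Cn^{-2}h^{-3}$. ∎

Taking $h=\max\{(nV)^{-2/7},n^{-2/5}\}$ and using Lemma 3 proves the upper bound of Theorem 1.

For Theorem 2, set
$$\ell_0=\lceil\log_Mn^{1/3}\rceil,\qquad \ell_1=\max\{\ell_0,\lceil\log_M\min(V,\sqrt n)\rceil\}.$$
Then $\ell_1-\ell_0\le L$. Lemma 4 estimates $\theta_{h_{\ell_0}}$ with error $O(n^{-1/2})$. It remains to estimate $\sum_{\ell>\ell_0}D_{h_\ell}$. We first do so with an unlimited supply of sites and an *expected* cost governed by a parameter $m>0$.

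**Fine scales.** If $V\ge\sqrt n$, omit the levels $\ell>\ell_1$, at a bias of $O(n^{-1/2})$. Otherwise fix $\ell>\ell_1$, and put $h=h_\ell$ and $y=M^{\ell_1-\ell}\ge Vh$. Sample the integral for $D_h$ at Poisson points $(t,z)$ of intensity $mh^2y^{3/4}$. At each point, estimate the two second differences independently with variance at most $h^2y^{1/2}$.

The Poisson sum, divided by the intensity, is unbiased. Its expected cost is at most $Cmy^{1/4}$. Since $\|\rho_h\|_4^4\le Ch^4y$, its variance is at most $Cy^{1/4}/m$. The fine levels together have expected cost $O(m)$ and variance $O(1/m)$.

**Middle scales.** We split the contribution of each level $\ell_0<\ell\le\ell_1$ according to the size of the second differences. We then group the pieces that need the same measurement precision. Put
$$k_*=\lceil\log_M\sqrt L\rceil,\qquad \delta_r=h_r/\sqrt L\qquad(\ell_0-k_*<r\le\ell_1).$$
There are at most $CL$ values of $r$. The *window* $(r,a)$ is the interval $[a,a+12Mh_r]$. Here $a$ ranges over a fixed bounded interval, large enough to include every window that meets the supports. The *depth-$k$ cells* of a window are its $M^k$ equal parts. Within this window, one *unit* of cost means $\delta_r^{-2}$ sites.

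For $0\le k\le k_*$, let $\ell=r+k$ and $h=h_\ell$. Set $Y_k=0$ unless $\ell_0<\ell\le\ell_1$. In that range, generate $Y_k$ as follows, always with fresh measurements.

1. Choose a uniform depth-$k$ cell, a uniform $t$ in its middle half, and a uniform $z\in[-2M,2M]$. Put $t'=t-hz$ and $\rho=\max(\rho_h(t),\rho_h(t'))$.
2. Form unbiased estimates $\hat u,\hat v$ of $\Delta_hF(t)/\delta_r$ and $\Delta_hG(t')/\delta_r$, with variance at most one.
3. Form indicators $\iota_k$ and $\iota_{k+1}$. Here $\iota_0=1$ and $\iota_{k_*+1}=0$. For other $i$, let $\iota_i=\mathbf 1\{\hat\rho>5\delta_{\ell-i}\}$, where $\hat\rho$ is built using (1) so that $\mathbb P(|\hat\rho-\rho|>y\delta_{\ell-i})\le M^{-4i}y^{-4}$ for all $y\ge1$.
4. Return $Y_k=\psi(z)\,\hat u\,\hat v\,(\iota_k-\iota_{k+1})$.

This costs at most $C(k+1)$ units. The law of $\iota_i$ depends only on $(\ell,i,t,t')$, so the expected indicators telescope when $k$ varies with $\ell$ fixed. Integration over $a$ gives $t$ Lebesgue measure. Since $\delta_r^2/h=M^k\delta_r/\sqrt L$, we obtain
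$$\sum_{\ell_0<\ell\le\ell_1}D_{h_\ell}=\frac{4M}{\sqrt L}\sum_r\delta_r\int A(r,a)\,da,\qquad A=\sum_{k=0}^{k_*}M^k\,\mathbb EY_k.\tag{2}$$

Two quantities describe the roughness of a window. Let $p_k$ be the fraction of its points $t$ for which $[t-h,t+h]$ lies in one depth-$k$ cell and $\rho_h(t)\ge4\delta_r$, where again $h=h_{r+k}$. Let
$$e_k=\delta_r^{-2}\sum_{f\in\{F,G\}}\mathbb E\,|f(t)-f(t')-s_f(t-t')|^2 .$$
In this formula $s_f$ is the slope of the chord of $f$ over the window, and $t,t'$ are independent uniform points of a uniform depth-$k$ cell. Put $\bar p_k=p_k+M^{-4k}$ and
$$\mathcal E=1+\sum_{k=0}^{k_*}\Big(M^{2k}p_k+M^k\mathbf 1\{p_k>0\}+2^{-k}M^{2k}e_k\Big).$$

**Lemma 5.** In every window, $\mathbb EY_k^2+\mathbb E|Y_k|+\mathbb P(Y_k\ne0)\le C\bar p_k$. Moreover, $\sum_r\int\mathcal E(r,a)\,da\le CL$.

The proof is in the appendix. In particular, $\mathcal E$ is bounded on average over windows. The simple estimator $\sum_kM^kY_k$ is unbiased for $A$. Its second moment is at most $C\sum_kM^{2k}\bar p_k\le C\mathcal E$, and it can be planned in advance. However, it costs $C(k_*+1)^2$ units. To reach the exact rate we must avoid visiting every depth.

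**A branching search.** For $f\in\{F,G\}$, measure $f$ at both ends of the window with variance at most $\delta_r^2$. Let $\hat s$ be the resulting chord slope, and put $g(t)=(f(t)-\hat st)/\delta_r$. Generation 0 consists of eight independent uniform points, called *probes*. For $i<k_*$, test each probe $t$ of generation $i$ as follows.

1. Draw $i+3$ independent uniform companions $t'$ in the depth-$i$ cell containing $t$.
2. Estimate all differences $g(t)-g(t')$ to within $2^{-i-3}$, with total failure probability at most $M^{-2i-2}$.
3. If some estimate has modulus at least $2^{-i-2}$, the probe *passes*. It then enters generation $i+1$, together with eight fresh uniform probes in its depth-$(i+1)$ cell.

Run the search for both $F$ and $G$. Let $\kappa$ be the maximum of the indices of their last nonempty generations and of an independent $\kappa_0\in\{0,\dots,k_*\}$ with $\mathbb P(\kappa_0\ge k)=M^{-2k}$. Write $q_k=\mathbb P(\kappa\ge k)$.

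**Lemma 6.** Whenever the indices lie in $\{0,\dots,k_*\}$,
$$q_k\ge\max(p_k/12,\,M^{-2k}),\qquad q_{k+1}\le C\,72^k(e_k+M^{-2k}).$$
Deciding whether $\kappa\ge k$ costs at most $C\,72^k$ units. A complete run costs at most $C\,72^\kappa$ units.

The essential point is that the constant $1/12$ does not deteriorate with depth. The proof is in the appendix.

We turn the search into an estimator. For each $k\le\kappa$, let $Z_k$ be the sum of $M^k$ independent copies of $Y_k$. If $Z_k\ne0$, repeat the search independently until a run has $\kappa\ge k$, stopping each run once this is decided. Let $N_k$ be the number of repetitions, and put
$$\hat A=\sum_{k\le\kappa}N_kZ_k .$$

**Proposition 7.** We have $\mathbb E\hat A=A$ and $\mathbb E\hat A^2\le C\mathcal E$. The expected cost is at most $C\mathcal E$ units.

*Proof.* Regard $\kappa$ and all $Z_k,N_k$ as independent variables that are evaluated only when needed. The variable $N_k$ is geometric with mean $1/q_k$, which proves unbiasedness. Also $\mathbb EN_k^2\le2/q_k^2$, so
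$$\mathbb E\hat A^2\le2\sum_k\frac{\mathbb EZ_k^2}{q_k}+2\sum_{k<k'}\frac{\mathbb E|Z_k|\,\mathbb E|Z_{k'}|}{q_k}.$$
Lemmas 5 and 6 give
$$\mathbb E|Z_k|\le CM^k\bar p_k,\qquad \mathbb EZ_k^2\le C(M^k\bar p_k+M^{2k}\bar p_k^2),\qquad \frac{\bar p_k}{q_k}\le12\cdot\mathbf 1\{p_k>0\}+M^{-2k}.$$
Thus the first sum is at most $C\mathcal E$. The second is at most $C\sum_{k<k'}M^{k+k'}\bar p_{k'}\le C\mathcal E$.

The initial search and the $Z_k$ have expected cost at most
$$C\sum_k(k+1)M^kq_k\le C+C\sum_k(144M)^k(e_k+M^{-2k})\le C\mathcal E,$$
because $144M\le M^2/2$. The repetitions have expected cost at most
$$C\sum_kq_k\,\mathbb P(Z_k\ne0)\,q_k^{-1}72^k\le C\sum_k(72M)^k\bar p_k\le C\mathcal E.\qquad∎$$

**Proof of the upper bounds in Theorem 2.** For each $r$, sample the integral in (2) at Poisson points $a$ of intensity $m\delta_r^2/L$, with an independent $\hat A$ at each point. The resulting estimator is unbiased. By Lemma 5 and Proposition 7, its variance is
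$$\frac{16M^2}{m}\sum_r\int\mathbb E\hat A^2\,da\le \frac{CL}m .$$
Its expected number of sites is at most $C(m/L)\sum_r\int\mathcal E\,da\le Cm$. Together with the fine scales, this estimates $\theta-\theta_{h_{\ell_0}}$ with mean squared error $C(L/m+1/n)$.

To respect the actual supply of sites, make independent attempts $i=1,2,\dots$ with $m=c2^{-i}n$. Abort attempt $i$ before it uses more than $2^{-i-1}n$ sites, and return the first completed attempt. For small $c$, Markov's inequality bounds each abort probability by $1/8$. At most $n/2$ sites are used, and the mean squared error is at most $C\sum_i8^{1-i}2^iL/n\le CL/n$.

For a planned schedule, replace $\hat A$ by $\sum_kM^kY_k$ and divide $m$ by $(k_*+1)^2\le C\log^2(2L)$. All inspection times and all aborts are then determined before any answer is seen. ∎

### 3.4 Lower bounds

We use Le Cam's method in the following form. Suppose two priors give data laws at total variation distance at most $1/4$. Suppose each prior puts mass at least $7/8$ on a subset of $\mathcal W(V)$, and the values of $\theta$ on these two subsets are at least $\Delta$ apart. Then every estimator has worst-case root mean squared error at least $\Delta/4$. This follows by turning the estimator into a test and applying Markov's inequality.

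First compare $w\equiv1/2$ with the same vector after raising $w_1$ by $cn^{-1/2}$. Each inspection contributes at most $Cc^2/n$ to the Kullback–Leibler divergence, while $\theta$ changes by order $n^{-1/2}$. Hence $R_{\rm seq}\ge cn^{-1/2}$ for every $V\ge 1$.

For the other bounds, keep $w_j=1/2$ for $j\ge3$ and put $W_i(t)=t/2+X_i(t)$ for $i=1,2$. We require that $|X_i'|\le1/2$ and that $X_i$ vanish on $[0,1/3]$ and at 1. Inspections before time $1/3$ are then uninformative. At later times all survival probabilities lie in $[e^{-d},e^{-1/6}]$.

Let $\lambda=\frac12\sum_jx_j^*$, and let $\theta^\circ$ be the value of $\theta$ at $X=0$. If $\|X_i\|_\infty\le\eta$, expanding the exponential and integrating by parts gives
$$\theta=\theta^\circ+\Phi+O(\eta^2),\qquad \Phi=\int_0^1e^{-\lambda t}\Big[(\lambda-\tfrac12)X_1-\tfrac12X_2-X_2X_1'\Big]dt.\tag{3}$$
For an interval $I$, let $\phi_{1,I}$ and $\phi_{2,I}$ be continuous, vanish outside $I$, and have slopes $(1,-1,0)$ and $(0,1,-1)$ on its three thirds. They describe two staggered campaigns, and
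$$c_I:=-\int e^{-\lambda t}\phi_{2,I}\,\phi_{1,I}'\,dt\ge c|I|^2.\tag{4}$$
The lower bound of Theorem 1 uses these bumps at one scale and is proved in the appendix. Theorem 2 needs many scales.

**A multiscale prior.** By the parametric bound, we may assume that $L$ exceeds a large constant. In this construction, a *cell* is a triadic interval $I\subset[1/3,1]$ with
$$\max(3/V,n^{-2/5})\le|I|\le n^{-1/3}.$$
There are $b\asymp L$ possible lengths. Put $\gamma=1/(8\sqrt b)$ and $\delta_I=\gamma|I|$.

For $0\le s\le n^{-1/2}$, give the cells independent pairs of signs $(\epsilon_I^1,\epsilon_I^2)$ with law
$$\tfrac14(1+\beta_I\zeta_I),\qquad \zeta_I=\epsilon_I^1\epsilon_I^2,\qquad \beta_I=s/\delta_I\le\tfrac12 .$$
Each individual sign is symmetric. Define, from coarse cells to fine ones,
$$X_i=\gamma\sum_I\chi_I^i\,\epsilon_I^i\,\phi_{i,I}.$$
The sum over the strict ancestors of $I$ has constant slope on $I$. We set $\chi_I^i=1$ if this slope has modulus at most $1/4$, and $\chi_I^i=0$ otherwise.

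Then $|X_i'|\le1/4+\gamma\le1/2$, and $w_i$ is constant on each of at most $V$ intervals. So $w\in\mathcal W(V)$. The ancestral slope is a sum of at most $b$ martingale differences bounded by $\gamma$. Chebyshev's inequality gives $\mathbb P(\chi_I^i=0)\le16\gamma^2b=1/4$.

**Lemma 8.** For every sequential schedule, the Fisher information about $s$ in the data is at most $Cn$.

The proof is in the appendix.

**Proof of the lower bounds in Theorem 2.** The linear terms of $\Phi$ have mean zero. So does each bilinear term involving two different cells, because the sign of a smallest cell is independent of the other factors. By (4),
$$\mathbb E_s\Phi=\gamma^2\sum_I\beta_I\,\mathbb P(\chi_I^1\chi_I^2=1)\,c_I\ge c\gamma sb\ge cs\sqrt L,\qquad \mathbb E_0\Phi=0.$$
Let $h\le n^{-1/3}$ be the largest cell length. Then $\|X_i\|_\infty\le h$, and the largest cells make independent contributions of size $O(h^2)$ to $\Phi$. Hence $\operatorname{Var}\Phi\le Ch^3\le C/n$. The remainder in (3) is $O(n^{-2/3})$.

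By Lemma 8 and Cauchy–Schwarz, the data laws at $0$ and $s$ are within total variation distance $Cs\sqrt n$. Take $s=c_0n^{-1/2}$ with $c_0$ small. For large $L$, the separation $c\,c_0\sqrt{L/n}$ dominates the fluctuations of $\theta$, and Le Cam's method applies. ∎

## 4 Conclusion

With one inspection per site, the accuracy of attribution depends on whether inspections can resolve the order of competing campaigns. Shared randomness raises the total variation compatible with root-$n$ accuracy from $n^{1/6}$ to $n^{1/3}$, and feedback does not raise it further. Without a variation bound, the best possible error is of order $\sqrt{\log n/n}$. We have not determined whether planned schedules attain this rate exactly; our bounds for them differ by at most a factor of order $\log\log n$. Our results concern a fixed set of time-constant profiles, and the dependence on the number of features remains open.

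## Appendix A: Proofs of technical results

### Proof of Lemma 3

With $u=h\xi$, the Fourier transforms are
$$\hat B_h(\xi)=\frac{\sin^2(u/2)}{(u/2)^2},\qquad \hat K_h(\xi)=\hat B_h(\xi)\big(1+\tfrac13\sin^2(u/2)\big)=1+O(u^4).$$
The ratio $\hat B_{Mh}/\hat B_h$ is a trigonometric polynomial in $u$ of degree $M-1$. So $(\hat K_h-\hat K_{Mh})/\hat B_h$ is a trigonometric polynomial of degree at most $2M-1$. It vanishes to fourth order at zero, and is therefore divisible by $\sin^4(u/2)$. Consequently
$$K_h'-K_{Mh}'=\Delta_h^2\big[h^{-2}\psi(\cdot/h)\big],$$
where $\psi$ is a linear combination of integer translates of $B_1'$ supported in $[-2M,2M]$. Since $\Delta_h$ is self-adjoint, part 1 follows.

For $f\in\{F,G\}$ we have $\|\Delta_hf\|_\infty\le Ch$ and $\|\Delta_hf\|_1\le\min\{Ch,\ h^2\mathrm{TV}(f')\}$. These give the bounds on $\rho_h$. By Cauchy–Schwarz, $|D_h|\le Ch^{-1}\|\rho_h\|_2^2$. Summing over the scales $h/M,h/M^2,\dots$ and using $\theta_h\to\theta$ proves part 2.

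For part 3, let $g^*(t)=\sup_{|u-t|\le h}|g(u)|$. Integrating the inequality
$$g^*(t)^2\le\frac1{2h}\int_{t-h}^{t+h}g^2+2\int_{t-h}^{t+h}|gg'|$$
gives $\|g^*\|_2^2\le\|g\|_2^2+4h\|g\|_2\|g'\|_2$. Write $f=\sum_{j\in\mathbb Z}f_j$, where $f_j$ contains the frequencies $M^j\le|\xi|<M^{j+1}$. The series converges uniformly because $\hat f\in L^1$. Applying the last bound to $\Delta_{h_\ell}f_j$ yields
$$h_\ell^{-1}\|(\Delta_{h_\ell}f_j)^*\|_2\le C\min\big(M^{j-\ell},M^{-(j-\ell)/2}\big)\|f_j'\|_2 .$$
Sum over $j$ and apply Young's inequality for sequences. Since $\sum_j\|f_j'\|_2^2=\|f'\|_2^2\le C$, part 3 follows. ∎

### Proof of Lemma 5

Given $(t,t')$, the conditional mean of $Y_k^2+|Y_k|+\mathbf 1\{Y_k\ne0\}$ is at most
$$C(1+\rho/\delta_r)^4\,\mathbb P(\iota_k\ne\iota_{k+1}\mid t,t').$$
This is always bounded by a constant. Indeed, if $k=k_*$ then $\rho\le Ch\le C\delta_r$. If $k<k_*$ and $\rho>10M\delta_r$, both indicators equal one except with probability $C(\delta_r/\rho)^4$.

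If $\rho<4\delta_r$, the bound improves to $CM^{-4k}$. This is trivial for $k=0$, and for $k\ge1$ both indicators vanish except with probability $2M^{-4k}$. Finally, $t$ and $t'$ lie at least $h$ from the ends of their cell, and each has density at most twice the uniform density on the window. So $\mathbb P(\rho\ge4\delta_r)\le4p_k$, which proves the first claim.

For the second claim, let $h=h_{r+k}$. By Fubini's theorem,
$$\int p_k\,da\le|\{\rho_h^*\ge4\delta_r\}| .$$
If $p_k>0$, then $\rho_h^*\ge4\delta_r$ on an interval of length $2h$ inside the window. Hence
$$\int\mathbf 1\{p_k>0\}\,da\le CM^k\,|\{\rho_h^*\ge4\delta_r\}| .$$
Group the terms by $\ell=r+k$. By Lemma 3, the two sums in $\mathcal E$ that involve $p_k$ contribute at most
$$C\sum_\ell\int\sum_kM^{2k}\,\mathbf 1\big\{\rho^*_{h_\ell}(t)\ge4M^kh_\ell/\sqrt L\big\}\,dt\le CL\sum_\ell h_\ell^{-2}\|\rho^*_{h_\ell}\|_2^2\le CL .$$

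For $e_k$, fix the offsets $y=t-a$ and $y'=t'-a$, and let $H=12Mh_r$. As a function of $a$, the expression $f(t)-f(t')-s_f(t-t')$ is obtained from $f'$ by the Fourier multiplier
$$\int_{y'}^ye^{i\xi u}\,du-\frac{y-y'}H\int_0^He^{i\xi u}\,du .$$
Its modulus is at most $Ch_{r+k}\min\{h_r|\xi|,\ 1,\ M^k/(h_r|\xi|)\}$. The squares of these minima sum over $r$ to at most $C(k+1)$. Also $M^{2k}h_{r+k}^2/\delta_r^2=L$. Plancherel's theorem therefore gives
$$\sum_r\int M^{2k}e_k\,da\le CL(k+1).$$
Multiply by $2^{-k}$ and sum over $k$. The constant term of $\mathcal E$ also contributes at most $CL$. ∎

### Proof of Lemma 6

*Cost and upper bound.* Generation $i$ has at most $8\cdot9^i$ probes. Conditionally on $\hat s$, its mean measure is at most $8\cdot9^i$ times the uniform law, by induction on $i$. By (1), one test costs $C(i+1)^24^i\le C8^i$ units. This proves the cost claims.

A probe can pass only if the estimation fails or some true difference is at least $2^{-i-3}$. For a uniform probe, and conditionally on $\hat s$, this has probability at most
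$$M^{-2i-2}+(i+3)4^{i+3}\,\mathbb E\big[|g(t)-g(t')|^2\mid\hat s\big].$$
The last conditional expectation has mean at most $2e_i+CM^{-2i}$. Multiply by $8\cdot9^i$, add the two searches, and add $\mathbb P(\kappa_0\ge i+1)$. This gives the bound on $q_{i+1}$.

*Lower bound.* Fix $k$ and condition on $\hat s$. For a depth-$k$ cell $I$, define
$$\omega(I)=\inf_{y\in\mathbb R}\frac{|\{t\in I:|g(t)-y|\ge1\}|}{|I|}.$$
For a coarser cell $J$, let $\omega(J)$ be the average of $\omega(I)$ over its depth-$k$ cells.

We claim that eight fresh probes of generation $j\le k$, uniform in a depth-$j$ cell $J$, produce a member of generation $k$ with probability at least $\omega(J)/2$. We use backward induction on $j$. The case $j=k$ is immediate.

Let $j<k$. Fix a median $\operatorname{med}(I)$ of $g$ on every cell, and put $y=\operatorname{med}(J)$. Partition $J$ into the maximal cells $J'$, of depths $j'\in(j,k]$, for which
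$$j'=k\qquad\text{or}\qquad|\operatorname{med}(J')-y|\ge1-2^{-j'}.$$
Let $O(J')=\{t\in J':|g(t)-y|\ge1-2^{-j'}\}$. Its relative measure in $J'$ is at least $1/2$ if $j'<k$, and at least $\omega(J')$ if $j'=k$.

Consider a probe $t\in O(J')$ and a depth $j\le i<j'$. By maximality, the median of its depth-$i$ cell is within $1-2^{-i}$ of $y$. So $g(t)$ differs from that median by at least $2^{-i-1}$. Each companion therefore gives a true difference of at least $2^{-i-1}$ with probability at least $1/2$. The probability of failing any of these tests is at most
$$\sum_{i\ge0}\big(2^{-i-3}+M^{-2i-2}\big)\le\tfrac12 .$$

A probe that passes all of them reaches generation $j'$ and launches eight fresh probes in $J'$. By the induction hypothesis, one uniform probe in $J$ succeeds with probability at least
$$\sum_{J'}\frac{|J'|}{|J|}\cdot\frac{\omega(J')}8=\frac{\omega(J)}8 .$$
At least one of eight independent probes succeeds with probability at least $1-e^{-\omega(J)}\ge\omega(J)/2$. This proves the claim.

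Finally, $\Delta_hg=\Delta_hf/\delta_r$, whatever the value of $\hat s$. If $|\Delta_hg(t)|\ge4$, then for every $y$ at least one of $g(t-h),g(t),g(t+h)$ differs from $y$ by at least one. One of $F,G$ accounts for at least half of the set defining $p_k$. For that function, $\omega(\text{window})\ge p_k/6$, and so $q_k\ge p_k/12$. The bound $q_k\ge M^{-2k}$ comes from $\kappa_0$. ∎

### Proof of the lower bound in Theorem 1

By the parametric bound and monotonicity in $V$, it suffices to treat $n^{1/6}\le V\le n^{2/5}$. Put $h=(nV)^{-2/7}$ and $p=Vh$. Then $p\le1$ and $nh^3\le1\le nh$.

Fix an independent schedule. Among $\lfloor2/(3h)\rfloor$ disjoint intervals of length $h$ in $[1/3,1]$, keep the half with the fewest expected inspections. Each receives at most $Cnh$ inspections in expectation. Give these intervals independent labels $\epsilon_I\in\{0,1,-1\}$, with probabilities $1-p,\ p/2,\ p/2$. Put $X_i=\gamma\sum_I\epsilon_I\phi_{i,I}$, where now $\gamma\le1/8$ is a small constant.

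With probability tending to one, at most $2V$ labels are nonzero. In that case $\mathrm{TV}(w_i)\le8\gamma V\le V$. By (3) and (4), $\Phi$ has mean at least $c\gamma^2Vh^2$ and variance at most $CVh^4$. Since $V\ge n^{1/6}$, we have $\theta-\theta^\circ\ge c\gamma^2Vh^2$ with probability tending to one.

We compare this prior with the point $X=0$. Let $1+r_i^\epsilon$ be the likelihood ratio of the observation from site $i$, whose inspection time is $t_i$. On $\{t_i\in I\}$,
$$r_i^\epsilon=\epsilon_Iu_i+\epsilon_I^2v_i,\qquad|u_i|\le C\gamma h,\quad|v_i|\le C\gamma^2h^2,$$
where $u_i,v_i$ do not depend on the labels. Outside the chosen intervals, $r_i^\epsilon=0$. For an independent copy $\epsilon'$ of the labels, put
$$\Gamma_I=\sum_i\mathbb E_0\big[r_i^\epsilon r_i^{\epsilon'}\mathbf 1\{t_i\in I\}\big].$$
Then $|\Gamma_I|\le C\gamma^2nh^3|\epsilon_I\epsilon_I'|\le C$ and $\mathbb E\Gamma_I\le C\gamma^4p^2nh^5$. Independence across sites, and then across intervals, gives
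$$1+\chi^2=\mathbb E\prod_i\big(1+\mathbb E_0r_i^\epsilon r_i^{\epsilon'}\big)\le\prod_I\mathbb Ee^{\Gamma_I}\le\exp\big(C\gamma^4p^2(nh^4+n^2h^5)\big)\le e^{C\gamma^4}.$$
For small $\gamma$, the total variation distance is at most $1/4$. Le Cam's method gives $R_{\rm ind}\ge cVh^2=cV^{3/7}n^{-4/7}$. ∎

### Proof of Lemma 8

Pad the schedule to exactly $\bar n=|\mathcal X|n$ inspections. Let $\mathcal D_k$ be generated by its external randomness and the first $k$ answers. Let $N_I(k)$ count the inspections in $I$ among the first $k$. The score for $s$ based on all the signs is
$$U=\sum_I\frac{\zeta_I-\beta_I}{\delta_I(1-\beta_I^2)}.$$
The Fisher information of the data is $\|\mathbb E[U\mid\mathcal D_{\bar n}]\|_2^2$.

*Step 1: one cell.* Let $\mathcal G_k^I$ be generated by $\mathcal D_k$ and the signs of all cells other than $I$. We show that, for every $(\mathcal D_k)$-stopping time $\nu\le\bar n$,
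$$\big\|\mathbb E[\zeta_I-\beta_I\mid\mathcal G_\nu^I]\big\|_2\le C\delta_I^2\,\|N_I(\nu)\|_2 .\tag{5}$$

Fix the other signs. Changing $\epsilon_I^i$ changes only $X_i$, only on $I$, and by at most $C\delta_I$. This bound includes the effect on the indicators $\chi^i$ of descendants. Every survival probability is a function of $X_1$ times a function of $X_2$. For an inspection in $I$, it therefore has the form
$$\pi=\pi_0+\pi_1\epsilon_I^1+\pi_2\epsilon_I^2+\pi_3\zeta_I,\qquad|\pi_1|,|\pi_2|\le C\delta_I,\quad|\pi_3|\le C\delta_I^2 .$$

Let $\mu_1,\mu_2,\mu_3$ be the conditional means of $\epsilon_I^1,\epsilon_I^2,\zeta_I$ given $\mathcal G_k^I$. These martingales start at $0,0,\beta_I$ and move only at inspections in $I$. Since $\pi$ is bounded away from 0 and 1, Bayes' formula shows that the conditional mean of any function $Z$ of the signs moves by at most $C|\operatorname{Cov}(Z,\pi)|$, with the covariance taken under the current posterior.

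Thus $\mu_1$ and $\mu_2$ have increments at most $C\delta_I$. Let $\mu^*$ be the maximum of $|\mu_1|+|\mu_2|$ up to time $\nu$. The Burkholder–Davis–Gundy inequality gives
$$\mathbb E(\mu^*)^4\le C\delta_I^4\,\mathbb EN_I(\nu)^2 .$$
We have $\operatorname{Cov}(\zeta_I,\epsilon_I^1)=\mu_2-\mu_3\mu_1$, and symmetrically for $\epsilon_I^2$. So up to time $\nu$ the increments of $\mu_3$ are at most $C\delta_I(\mu^*+\delta_I)$. By orthogonality of increments and Cauchy–Schwarz,
$$\mathbb E(\mu_3(\nu)-\beta_I)^2\le C\delta_I^2\,\mathbb E\big[N_I(\nu)\big((\mu^*)^2+\delta_I^2\big)\big]\le C\delta_I^4\,\mathbb EN_I(\nu)^2 .$$
This is (5).

*Step 2: separating the scales.* All cells start *closed*. We *open* a cell $J$, by revealing its two signs, immediately after its $\lceil\delta_J^{-2}\rceil$-th inspection. A parent opens strictly before any of its children. Let $\mathcal F_k$ be generated by $\mathcal D_k$ and the signs revealed by step $k$. By Jensen's inequality, it suffices to bound $\|\mathbb E[U\mid\mathcal F_{\bar n}]\|_2^2$.

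Let $\nu_J$ be the step at which $J$ opens, or $\bar n$ if it never does. Let $\nu_J^-$ be the corresponding time for its parent, or zero if it has none. Let $U_J$ be the part of $U$ indexed by the cells $I\subseteq J$.

The likelihood of an answer involves only the signs of cells that contain its inspection time. Given $\mathcal F_k$, the subtrees rooted at the maximal closed cells are therefore independent. The next inspection, together with any opening it causes, changes the conditional law of at most one of these subtrees. The cell $J$ is maximal closed just before step $k$ exactly when $\nu_J^-<k\le\nu_J$. Collecting the martingale increments by cell gives
$$\mathbb E[U\mid\mathcal F_{\bar n}]=\sum_J\Big(\mathbb E[U_J\mid\mathcal F_{\nu_J}]-\mathbb E[U_J\mid\mathcal F_{\nu_J^-}]\Big).$$
The summands are terminal values of martingales that start at zero and never move at the same step. They are orthogonal, so
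$$\|\mathbb E[U\mid\mathcal F_{\bar n}]\|_2^2\le\sum_J\|\mathbb E[U_J\mid\mathcal F_{\nu_J}]\|_2^2 .\tag{6}$$

At time $\nu_J$, every strict descendant $I$ of $J$ is closed. Thus $\mathcal F_{\nu_J}\subset\mathcal G^I_{\nu_J}$, and (5) gives
$$\|\mathbb E[\zeta_I-\beta_I\mid\mathcal F_{\nu_J}]\|_2\le C\delta_I^2\,\|N_I(\nu_J)\|_2 .$$
This also holds for $I=J$. On the event that $J$ stays closed, the same argument applies. On its complement, $|\zeta_J-\beta_J|\le2\le2\delta_J^2N_J(\nu_J)$.

There are at most $3^i$ cells at depth $i$ below $J$. They have $\delta_I=3^{-i}\delta_J$ and $\sum_IN_I(\nu_J)^2\le N_J(\nu_J)^2$. The triangle inequality and Cauchy–Schwarz give
$$\|\mathbb E[U_J\mid\mathcal F_{\nu_J}]\|_2\le C\sum_{i\ge0}3^{-i}\,3^{i/2}\,\delta_J\|N_J(\nu_J)\|_2\le C\delta_J\|N_J(\nu_J)\|_2 .\tag{7}$$

*Step 3: counting inspections.* Put $y_J=\delta_J^2N_J(\bar n)$. Since $N_J(\nu_J)\le2\min\{N_J(\bar n),\delta_J^{-2}\}$, inequalities (6) and (7) bound the information by
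$$C\,\mathbb E\sum_{J:\,y_J>0}N_J(\bar n)\min(y_J,1/y_J)=C\,\mathbb E\sum_{k=1}^{\bar n}\ \sum_{J\ni t_k}\min(y_J,1/y_J),$$
where $t_k$ is the $k$-th inspection time. Along the cells containing $t_k$, the quantity $y_J$ grows by a factor of at least nine from child to parent. Each inner sum is therefore bounded by an absolute constant, and the information is at most $Cn$. ∎
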